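# When Does Merging Cascade? A Trichotomy for Entity Resolution with Functional Dependencies on Typed Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the entity resolution framework of Fagin, Kolaitis, Lembo, Popa and Scafoglieri, a violated dependency causes entities or values to be collected into sets, and overlapping sets can cause further violations. We ask for which sets of functional dependencies this cascade is inherently sequential. We answer the question for every fixed set of functional dependencies, with no other rules, over databases in which no entity occurs in two different argument positions. Answering Boolean conjunctive queries is then first-order rewritable, L-complete, or P-complete in data complexity, and it is decidable which case holds. In the first two cases, a constant number of connected-component computations produces a universal solution. When all attributes hold entities, the classification applies to the classical chase of a typed tableau. That chase is in L if the lattice of closed attribute sets is lower bounded, and is P-complete otherwise.

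## 1 Introduction

Entity resolution merges records that describe the same object, and one merge may expose another. In the framework of Fagin et al. (2023), this happens even to ordinary attribute values. Conflicting values are gathered into a set, only in the facts where the conflict arose, and two sets of values join as soon as they intersect. In this paper, we study what these choices do to the most familiar rules, the functional dependencies (FDs).

As an example, consider the following rows, all of whose entries are values.

| | Street | City | Zip |
|---|---|---|---|
| $t_1$ | Elm | Rome | 10 |
| $t_2$ | Oak | Roma | 10 |
| $t_3$ | Elm | Roma | 11 |

Let the rules be

$$\Sigma_1:\qquad \mathit{Zip}\to\mathit{City},\qquad \mathit{Street},\mathit{City}\to\mathit{Zip}.$$

The first rule gives $t_1$ and $t_2$ the city set {Rome, Roma}. Now $t_1$ and $t_3$ overlap on street and city, so both receive the zip set {10, 11}. This activates the first rule again.

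A natural way to run such a process is in *rounds*: find all pairs of rows that currently match, merge along connected components, and repeat. Does the number of rounds have to grow with the data? For $\Sigma_1$, we show that query answering is P-complete. Compare this with

$$\Sigma_2:\qquad \mathit{Shop},\mathit{Code}\to\mathit{Name},\qquad \mathit{Shop},\mathit{Name}\to\mathit{Code}.$$

These rules also feed each other, yet a constant number of rounds suffices. If the attributes hold entities, which are merged globally, the two examples exchange places.

| | All attributes hold values | All attributes hold entities |
|---|---|---|
| $\Sigma_1$ | P-complete | L-complete |
| $\Sigma_2$ | L-complete | P-complete |

Thus cycles among the rules do not determine the complexity, and neither kind of merge is always the cheaper one.

Our results concern TBoxes that consist of FDs, and *typed* databases, in which no entity occurs in two different argument positions. Typedness is not needed if the FDs merge only values. We contribute the following.

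- We associate with each set of FDs a finite, computable *relay graph*. If it is acyclic, then $2n^3+n^2+n$ rounds produce a universal solution, where $n$ is the number of attributes. Query answering is then in L.
- If the relay graph has a cycle, then deciding one fixed ground atom is P-complete.
- We give a syntactic condition that separates the first-order rewritable cases from the L-hard ones.
- We put the classification in closed form for keys over values and for arbitrary FDs over entities. In the latter case, the boundary is the lattice-theoretic property of lower boundedness.

Section 2 fixes the setting, and Section 3 introduces networks and relays. Sections 4 and 5 treat acyclic and cyclic relay graphs. Section 6 assembles the classification. Section 7 discusses related work, and Section 8 concludes.

## 2 Basic Notions

**Syntax.** We fix a predicate $R$ with a set $U$ of $n\ge1$ attributes. Each is an *entity attribute* or a *value attribute*. An FD $X\to A$, where $A\notin X$, is the equality-generating dependency (egd) whose body has two $R$-atoms sharing exactly their variables at $X$, and whose head equates their variables at $A$. The TBox is a fixed set $\Sigma$ of FDs. A database $D$ is a finite collection of ground $R$-atoms, called *rows*. Repeated rows are harmless, and we allow them.

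**Semantics.** We recall the definitions of Fagin et al. (2023), specialized to FDs. An *instance* is a set of facts whose components are non-empty sets, possibly containing nulls. Any two sets of entities in an instance are equal or disjoint, whereas sets of values may overlap freely. A fact *contains* a ground atom if each of its components contains the corresponding entry.

An instance is a *solution* for $(\Sigma,D)$ if:

- every row of $D$ is contained in a fact;
- for each $X\to A$ in $\Sigma$, two facts whose components intersect at every attribute of $X$ have the same $A$-component.

A solution without nulls is *universal* if each of its facts is included, componentwise, in a fact of every solution.

A Boolean conjunctive query (CQ) holds in an instance if its variables can be replaced by elements so that each resulting atom is contained in a fact. This agrees with the original definition when no value is repeated in the query, which we assume. The query is *certain* if it holds in all solutions or, equivalently, in a universal one. We measure data complexity, so only $D$ varies.

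**Scope.** All databases are typed. This is automatic if there is only one entity position. On typed databases, FDs on different predicates do not interact. A TBox with several predicates therefore has the complexity of its hardest predicate, and it suffices to study one.

**Closures.** Let $\mathrm{cl}(Y)$ be the usual closure of $Y\subseteq U$ under $\Sigma$. An attribute $A$ is *determined* if $A\in\mathrm{cl}(U\setminus\{A\})$. It is *rigid* if it is an entity attribute or is undetermined. Put

$$\mathrm{eq}(Y)=\{A\in\mathrm{cl}(Y)\mid A\text{ is rigid or }A\in\mathrm{cl}(\mathrm{cl}(Y)\setminus\{A\})\}.$$

Intuitively, rows that overlap on $Y$ must become equal on $\mathrm{eq}(Y)$. The operator $\mathrm{eq}$ is monotone and depends only on $\mathrm{cl}(Y)$. It satisfies $\mathrm{cl}(Y)\setminus Y\subseteq\mathrm{eq}(Y)$ and $\mathrm{eq}(U)=U$. Each $\mathrm{eq}(Y)$ is closed: an attribute in $\mathrm{cl}(\mathrm{eq}(Y))\setminus\mathrm{eq}(Y)$ would satisfy the second alternative of the definition.

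Finally, let

$$Z_A=\bigcap\{\mathrm{eq}(Y)\mid A\in\mathrm{eq}(Y)\}.$$

These are the attributes that are merged whenever $A$ is. A set $S$ is *saturated* if $Z_A\subseteq S$ for all $A\in S$. All sets $\mathrm{eq}(Y)$ and $Z_A$ are closed and saturated.

## 3 Networks and Relays

Two sets can be equal, overlapping, or disjoint. We treat these possibilities as the distances 0, 1 and 2.

**Profiles.** A *profile* is a map $p:U\to\{0,1,2\}$ whose zero set is saturated. We write $\mathrm{near}(p)=\{A\mid p(A)\le1\}$. The profile is *stable* if it is zero on $\mathrm{eq}(\mathrm{near}(p))$. Profiles are compared and added coordinatewise, with sums truncated at 2. We use the following notation.

- For saturated $S$, the profile $\langle S\rangle$ is 0 on $S$ and 2 elsewhere. It is stable if $S$ is closed.
- The *restriction* $p|S$ is $p+\langle S\rangle$.
- The stable profile $\lambda_Y$ is 0 on $\mathrm{eq}(Y)$, 1 on the rest of $\mathrm{cl}(Y)$, and 2 elsewhere.

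Since $\mathrm{eq}$ is monotone, a sum of stable profiles is stable, and changing a 1 into a 2 preserves stability.

**Definition 1.** A *network* is a finite undirected multigraph whose edges are labelled with profiles. The distance $d_A(x,y)$ is the length of a shortest path in coordinate $A$, truncated at 2. These numbers form a profile $d(x,y)$. The points $x,y$ are *$S$-linked* if $d(x,y)$ is zero on $S$, and *near on $S$* if it is at most 1 there. The network is *stable* if every $d(x,y)$ is stable.

We sometimes specify a network by a symmetric table of distances with zero diagonal. The triangle inequality then amounts to one condition: if $d_A(x,y)=0$, then $d_A(x,z)=d_A(y,z)$ for all $z$.

**Definition 2.** A *round* adds, simultaneously for all pairs $x,y$, an edge labelled $\langle\mathrm{eq}(\mathrm{near}(d(x,y)))\rangle$. We write $N^i$ for the network $N$ after $i$ rounds, and $N^*$ for the stable network at which distances stop changing.

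A round that changes a distance unites two classes of $A$-linked points, for some $A$. Hence a network with $k$ points is stable after $n(k-1)$ rounds.

A *morphism* of networks is a map that increases no distance. It suffices to check this on edges. By monotonicity of $\mathrm{eq}$, a morphism $N\to M$ is also a morphism $N^i\to M^i$. In particular, if $M$ is stable, it is a morphism $N^*\to M$. We use this fact throughout.

**The network of a database.** The points of $N_D$ are the rows of $D$. Any two rows are joined by an edge that is 1 where they agree and 2 elsewhere. Define

$$\mathrm{cell}_A(t)=\{s[A]\mid s\text{ and }t\text{ are $A$-linked in }N_D^*\}.$$

Let $I_D$ consist of the facts $(\mathrm{cell}_A(t))_{A\in U}$, for $t\in D$.

**Proposition 1.** *$I_D$ is a universal solution. Moreover, let $A$ be determined and let $s,t$ be rows. The atom obtained from $s$ by replacing $s[A]$ with $t[A]$ is certain if and only if $t[A]\in\mathrm{cell}_A(s)$.*

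*Proof.* Define cells in each $N_D^i$ in the same way. Only the original edges have entries equal to 1. Hence two rows are near on $A$ exactly when their $A$-cells intersect.

Entity attributes are rigid, so in $N_D^*$ intersecting entity cells of one column are equal. Entity cells of different columns are disjoint, because $D$ is typed. Thus $I_D$ is an instance. It contains every row. It satisfies each $X\to A$ in $\Sigma$, because $A\in\mathrm{eq}(X)$.

Now take any solution, and choose for each row $t$ a fact $F_t$ containing it. Shrink every undetermined component $F_t[A]$ to $\{t[A]\}$. The shrunken facts still satisfy the FDs. If two of them intersect exactly at the attributes in $Y$, then $Y$ is closed and the two facts are equal on $\mathrm{eq}(Y)$. This is clear for rigid attributes. For any other $A\in\mathrm{eq}(Y)$, closedness of $Y$ gives an FD $X\to A$ in $\Sigma$ with $X\subseteq Y$.

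We claim that rows $s,t$ that are $A$-linked in $N_D^i$ satisfy $F_s[A]=F_t[A]$. This is trivial for $i=0$. If it holds for $i$, then each cell of a row $t$ is included in the corresponding component of $F_t$. Near rows therefore have intersecting components, and the previous paragraph gives the claim for $i+1$. Thus $I_D$ is universal.

For the last statement, a fact of $I_D$ that contains the atom intersects the fact of $s$ on $U\setminus\{A\}$. Since $\mathrm{eq}(U\setminus\{A\})=U$, it is the fact of $s$. ∎

The proof also shows that undetermined cells are singletons. Typedness is needed only to make $I_D$ an instance, so it can be dropped when no entity attribute is determined.

**Channels and ports.** For $J=Z_A$, put $J^-=\{B\in J\mid Z_B\ne J\}$ and $J^+=J\setminus J^-$. The set $J^-$ is saturated, and points linked on any one attribute of $J^+$ are $J$-linked. We call $J$ a *channel* if $J^-$ is closed.

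If $J$ is not a channel, then $\mathrm{cl}(J^-)$ meets $J^+$, and so $J\subseteq\mathrm{eq}(J^-)$. Induction on $|Z_A|$ gives:

> (∗) In a stable network, two points are linked on a saturated set $S$ if and only if they are linked on every channel contained in $S$.

A *$J$-port* of a stable network is a pair $(s,t)$ that is $J^-$-linked but not $J$-linked, where $J$ is a channel. Its *residue* is $d(s,t)|J$. In general, a *$J$-residue* is a stable profile that has zero set $J^-$ and equals 2 outside $J$. To *activate* the port is to add an edge $\langle J\rangle$ between $s$ and $t$ and run rounds until the network is stable. The added edge itself changes distances only on $J^+$.

**Definition 3.** A *relay from $J$ to $K$* is a stable network with a $J$-port $(s,t)$, its *input*, and a $K$-port $(u,v)$, its *output*, such that:

1. activating the input makes $u$ and $v$ $K$-linked;
2. if $J=K$, then before activation at least one of $u,v$ is $J$-linked to neither $s$ nor $t$.

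The *relay graph* has the channels as vertices. It has an edge $J\to K$ if there is a relay from $J$ to $K$ with at most $4n+4$ points. For a loop $J\to J$, we also require that activation create no new link on any attribute of $J^-$.

In words, a relay turns one merge into another that does not follow from it by transitivity. The relay graph can be computed by searching through finitely many distance tables. Loops count as cycles.

**Example 1.** For $\Sigma_1$ over values, $J=\{\mathit{City}\}$ is a channel, with $J^-=\emptyset$. Take three points $s,t,v$. Let $d_{\mathit{Street}}(s,v)=0$ and $d_{\mathit{City}}(t,v)=1$, and let all other distances between distinct points be 2. This network is stable. Activating $(s,t)$ makes $s,v$ near on street and city, and hence $U$-linked. So $(s,v)$ is an output, and the relay graph has a loop.

We need two basic properties of relays.

**Lemma 1.** *If there is a relay from $J$ to $K$, then every attribute of $K^+$ is determined.*

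*Proof.* Suppose that $A\in K^+$ is undetermined. Then $A$ is rigid, so no $A$-distance in the relay equals 1. Also, $A\in\mathrm{eq}(Y)$ only if $A\in Y$. Hence no round of the activation creates an $A$-link. The added edge creates $A$-links only if $J=K$, and then it only unites the classes of $s$ and $t$. In either case $u,v$ remain unlinked, a contradiction. ∎

**Lemma 2.** *Let $J\subsetneq K$ be channels. If activating a $J$-port of a stable network $M$ creates a new $K$-link, then there is a relay from $J$ to $K$ with $2|M|$ points.*

*Proof.* Let $(s,t)$ be the port and $(u,v)$ the newly linked pair. Take two copies of $M$, and define the distances between them by

$$d_A(x^1,y^2)=\begin{cases}d_A(x,y)&\text{if }A\in K^-,\\ d_A(x,v)+d_A(v,y)&\text{if }A\in K^+,\\ 2&\text{otherwise.}\end{cases}$$

The triangle inequality holds in each coordinate. The profile $d(x^1,y^2)$ equals $d(x,y)|K$ if $x$ or $y$ is $K$-linked to $v$, and equals $d(x,y)|K^-$ otherwise. So the network is stable, and $(u^1,u^2)$ is a $K$-port.

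Since $J\subseteq K^-$, activating $(s^1,t^1)$ also $J$-links $s^2$ and $t^2$. It therefore $K$-links $u^i$ and $v^i$ in both copies. As $v^1,v^2$ are $K$-linked, so are $u^1,u^2$. ∎

## 4 Acyclic Relay Graphs

We show that a merge occurring late in the process always exhibits a small relay. Call a set $Z_A$ *settled at round $i$* if $N_D^i$ and $N_D^*$ have the same $Z_A$-links. Let $c=n(2n+1)$.

**Lemma 3.** *If all predecessors of a channel $K$ in the relay graph are settled at round $r$, then $K$ is settled at round $r+c$.*

*Proof.* Suppose not. Then, for some $i\ge r+c$, round $i+1$ adds an edge that $K$-links two rows $x,y$ that are not $K$-linked in $N_D^i$. Call a $K$-link *old* if it holds in $N_D^i$.

For each $A$ with $d_A(x,y)=1$ in $N_D^i$, choose a shortest path and record the ends of its one edge of length 1. This is an original edge. Together with $x$ and $y$, the recorded rows form a set $P$ of at most $2n+2$ points.

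Restrict the distances of $N_D^r$ to $P$ and stabilize the resulting network. This takes at most $c$ rounds, so every link obtained holds in $N_D^{r+c}$. In particular, all $K$-links obtained are old.

We now add edges $\langle J\rangle$ between points $s,t\in P$, one at a time, stabilizing after each. There are two phases.

1. Use all channels $J\subsetneq K$ and all pairs that are $J$-linked in $N_D^*$.
2. Use all channels $J$ and all pairs that are $J$-linked in $N_D^i$.

Within each phase, smaller channels come first. By (∗), each addition either changes nothing or activates a $J$-port. Throughout, the inclusion of $P$ into $N_D^*$ remains a morphism.

At the end, by (∗), all links of $N_D^i$ within $P$ are present. The ends of each recorded edge are still near on its attribute. So $x,y$ are near wherever they were near in $N_D^i$, and stability makes them $K$-linked.

Hence there is a first addition that creates a $K$-link $(u,v)$ that is not old. Say it activates the $J$-port $(s,t)$ of the stable network $M$. The pair $(s,t)$ is $J$-linked in $N_D^*$. It is not $J$-linked in $M$, and hence not in $N_D^r$. So $J$ is not settled at round $r$. We obtain a contradiction by showing that $J\to K$ is an edge.

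If the addition belongs to the first phase, this follows from Lemma 2.

If it belongs to the second phase, then $M$ already has all links of $N_D^*$ within $P$ on the attributes of $K^-$. Thus $(u,v)$ is a $K$-port of $M$, and the activation creates no new link on these attributes. It remains to check condition 2 of Definition 3 when $J=K$. In that case, $(s,t)$ and all $K$-links of $M$ are old. If each of $u,v$ were $K$-linked in $M$ to $s$ or $t$, then $(u,v)$ would be old too. ∎

**Theorem 1.** *If the relay graph is acyclic, then $N_D$ is stable after $2n^3+n^2+n$ rounds, for every typed database $D$. Consequently, $I_D$ is computable in logarithmic space, and certainty of every Boolean CQ is in L.*

*Proof.* There are at most $n$ channels, so by Lemma 3 all are settled at round $nc$. If $J=Z_A$ is not a channel, then $J\subseteq\mathrm{eq}(J^-)$, and $J^-$ is a union of smaller sets $Z_B$. By induction, $J$ is settled at round $nc+|J|$. After $nc+n$ rounds, no new link can appear.

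The distance table after one round can be computed from the previous table by undirected connectivity, which is in L (Reingold 2008). A constant number of logarithmic-space computations can be composed. A fixed query is then evaluated on $I_D$ in logarithmic space. ∎

## 5 Cyclic Relay Graphs

We use relays to simulate Horn clauses. The difficulty is to exclude unintended merges, since links may travel backwards through a relay and overlaps from different relays may combine. We do so by building one fixed stable network into which every negative instance maps.

**Joining ports.** To *join* two $J$-ports $(s,t)$ and $(s',t')$ is to add edges $\langle J\rangle$ from $s$ to $s'$ and from $t$ to $t'$. We call these edges *rails*.

**Lemma 4.** *Let two disjoint stable networks have $J$-ports with the same residue. Joining the ports gives a stable network and preserves the distances within each part.*

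*Proof.* A detour through the other part has length 2 outside $J$. On $J$ it is no shortcut, because the residues agree. So distances within each part are preserved.

For $x$ and $y$ in different parts, $d(x,y)$ is the coordinatewise minimum of the stable profiles

$$p=(d(x,s)+d(s',y))|J,\qquad p'=(d(x,t)+d(t',y))|J.$$

It suffices to show that they are comparable. If $x$ is $J$-linked to $s$, then

$$p=d(s',y)|J\le(d(s',t')+d(t',y))|J=p'.$$

The cases in which $x$ is $J$-linked to $t$, or $y$ to $s'$ or $t'$, are symmetric. In the remaining case, both profiles equal 2 on $J^+$. They always agree outside $J^+$, so they are equal. ∎

Consecutive relays on a cycle need not have matching residues. The next lemma corrects this.

**Lemma 5.** *Let $J\to K$ be an edge of the relay graph and $\rho$ a $J$-residue. Then some relay from $J$ to $K$ has input residue $\rho$.*

*Proof.* Let $M$ witness the edge, with input $(s,t)$ and output $(u,v)$. Add an edge $\rho$ between $s$ and $t$ and stabilize, obtaining $M'$. Since $\langle J\rangle\le\rho$, every link of $M'$ also holds after activating the input of $M$.

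*Case 1: $u,v$ are not $K$-linked in $M'$ and, if $J=K$, the network $M'$ has no new $J$-link.* Then $s,t$ are not $J$-linked in $M'$, so $M'$ is a relay. Its input residue is at most $\rho$. For each $A\in J^+$ with $\rho(A)=2$, set the $A$-distance between the $J$-class of $s$ and the $J$-class of $t$ to 2. This preserves the triangle inequality, stability and all links. Activation reduces the changed distances to zero, so it has the same effect as before. The input residue is now $\rho$.

*Case 2: otherwise.* Then some $K$-port $(u',v')$ of $M$ is $K$-linked in $M'$. If $J\ne K$, take $(u,v)$. If $J=K$, take any new $J$-link. That pair is $J^-$-linked in $M$, by the additional requirement on loops.

Add to $M$ a point $t'$ with

$$d(x,t')=\begin{cases}\rho&\text{if $x$ is $J$-linked to $s$ or $t$},\\ d(x,t)|J^-&\text{otherwise.}\end{cases}$$

On $J^-$, the new point is a copy of $t$. On $J^+$, its distance from $x$ is positive and depends only on the $J$-class of $x$. Thus the triangle inequality holds, and the network is stable.

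The port $(s,t')$ has residue $\rho$. Activating it gives $d(s,t)\le\langle J\rangle+\rho=\rho$, and hence $K$-links $u'$ and $v'$. If $J=K$, then at most one of $u',v'$ is $J$-linked to $s$, and neither is $J$-linked to $t'$. So we have a relay with input $(s,t')$ and output $(u',v')$. ∎

We next separate the input of a relay from its output.

**Lemma 6.** *If a channel $J$ lies on a cycle, then there are a set $S\subseteq J^-$ and a relay $V$ from $J$ to $J$ such that:*

1. *the input and output of $V$ have the same residue;*
2. *the distance from either input point to either output point is 0 on $S$ and 2 elsewhere.*

*Proof.* Start with the residue $\langle J^-\rangle$ and go repeatedly around the cycle. At each edge, use Lemma 5 to choose a relay whose input residue is the preceding output residue. There are finitely many $J$-residues, so one of them, say $\rho$, recurs. Join in series the relays between two of its occurrences. By Lemma 4, this gives a stable network $W$. Its input $(s,t)$ and output $(u,v)$ both have residue $\rho$, and activating the input links the output.

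We check that one of $u,v$ is $J$-linked to neither $s$ nor $t$. This holds by definition if $W$ consists of a single relay. Otherwise, let the last relay go from $J'$ to $J$, with input $(s',t')$. Every path from its output to $s$ or $t$ uses a rail at $s'$ or $t'$.

- If $J\not\subseteq J'$, these rails have length 2 on $J^+$.
- If $J\subsetneq J'$, then $s',t'$ are $J$-linked, so at most one of $u,v$ is $J$-linked to them.
- If $J=J'$, condition 2 of Definition 3 applies to the last relay.

Rename the points so that $v$ is $J$-linked to neither $s$ nor $t$, and $u$ is not $J$-linked to $t$. Take four copies of $W$ and join $(v_i,u_i)$ to $(s_{i+1},t_{i+1})$, for $i=1,2,3$. Let $V$ be the resulting stable network, with input $(s_1,t_1)$ and output $(u_4,v_4)$.

On $J^+$, crossing two consecutive copies costs at least 1. Indeed, a crossing path either reaches $v_i$ from the input of copy $i$, or reaches the output of copy $i+1$ from $t_{i+1}$. Crossing four copies therefore costs 2. Outside $J$, the rails already cost 2. For $A\in J^-$, the two points of each port are $A$-linked, so the distance is $\min(2,4d_A(s,u))$, which is 0 or 2. Let $S$ consist of the attributes for which it is 0. ∎

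Fix such a $V$, with residue $\rho$. A *wire* consists of three copies of $V$ joined in series. To attach a wire *from* a pair of points *to* another pair is to connect the first pair to its input, and its output to the second pair, by rails. If the first pair becomes $J$-linked, then so does the second.

**Lemma 7.** *There is a stable network $H$ with points $0,1,2$, pairwise at distance $\rho$, that has a wire from $(a,b)$ to $(a',b')$ for all $a\ne b$ and $a'\ne b'$ in $\{0,1,2\}$.*

*Proof.* The three points alone form a stable network. We attach the wires one at a time, and show that each attachment preserves stability and the existing distances.

Consider two points $x,y$ after an attachment. One of the three new copies of $V$ contains neither. Delete that copy and its rails. By Lemma 4, the remaining network is stable and preserves the earlier distances. It is enough to show that the deletion does not change $d(x,y)$.

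Consider an excursion of a path into the deleted copy. If it returns on the side where it entered, it is no shortcut, as in Lemma 4. If it crosses the copy, it has length 2 outside $S$. On $S$, its ends are still linked after the deletion, through the other two copies and the points $0,1,2$. ∎

It remains to turn networks into databases. A database cannot prescribe a link directly, so we replace links by paths. The idea of inserting a path with repeating labels comes from Jónsson's (1953) representation of lattices by equivalence relations.

**Lemma 8.** *Let $A$ be determined. There is a ground atom $q$ with the following property. From a network $N$ and points $a,b$, one can compute in logarithmic space a typed database for which $q$ is certain if and only if $a,b$ are $A$-linked in $N^*$.*

*Proof.* *Step 1: removing zeros.* For each edge $xy$ and each attribute $B$ on which its label is zero, let $Y_1,\dots,Y_m$ list the sets with $B\in\mathrm{eq}(Y_i)$. Add a fresh path of $4m$ edges from $x$ to $y$ that runs through this list four times. The edge for $Y_i$ is 1 on $Y_i$ and 2 elsewhere. Then change every 0 on the original edges to 1. Call the result $N'$.

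One round $B$-links the ends of each such path. So the inclusion $N\to N'^*$ is a morphism.

Conversely, insert the same paths into $N^*$, one at a time, with the labels $\lambda_{Y_i}$. We claim that each insertion preserves stability and the existing distances. Any $2m$ cyclically consecutive labels sum to $\langle Z_B\rangle$, and the ends $x,y$ are already $Z_B$-linked. So the path is no shortcut.

From a new point to any other point there are two candidate routes, one in each direction along the path. Their lengths are sums of stable profiles, and they agree on $Z_B$. Between them they use all $4m$ new edges. Hence one of them uses $2m$ cyclically consecutive edges and has length 2 outside $Z_B$. The distance is therefore the length of the other route, which is stable.

This proves the claim, and $N'$ maps to the resulting stable network. Thus $a,b$ are $A$-linked in $N^*$ if and only if they are $A$-linked in $N'^*$.

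*Step 2: creating rows.* Each point $x$ of $N'$ owns a row $t_x$.

- If $B$ is rigid, then $t_x[B]$ is a constant that names $B$ and the component of $x$ under the edges that are 1 on $B$.
- Otherwise, $t_x[B]$ is the constant $(B,x)$.

For each non-rigid $B$ and each edge $e$ that is 1 on $B$, each end $x$ of $e$ also owns a copy of $t_x$ whose $B$-entry is replaced by $(B,e)$. The resulting database $D$ is typed, and it is computable in logarithmic space by Reingold's theorem.

Non-rigid attributes are determined, so rows with the same owner are $U$-linked in $N_D^*$. Hence $x\mapsto t_x$ is a morphism $N'\to N_D^*$. The map from rows to owners is a morphism $N_D\to N'^*$, since in a stable network nearness on a rigid attribute implies a link. So $a,b$ are $A$-linked in $N'^*$ exactly when $t_a,t_b$ are $A$-linked in $N_D^*$.

Every row with $A$-entry $t_b[A]$ is $A$-linked to $t_b$. The last condition is therefore equivalent to $t_b[A]\in\mathrm{cell}_A(t_a)$. By Proposition 1, this is certainty of a ground atom with $n$ distinct constants. Rename the constants so that this atom is a fixed $q$. ∎

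**Theorem 2.** *If the relay graph has a cycle, then there is a ground atom whose certainty over typed databases is P-complete under logarithmic-space reductions.*

*Proof.* Membership follows from Proposition 1, since $n|D|$ rounds suffice.

For hardness, we reduce from the following P-complete problem (Cook 1974). Given propositional facts, clauses $x\wedge y\to z$, and a variable $g$, decide whether $g$ is derivable.

Let $J$ lie on a cycle. Build a network $N$ with a point $h$ and a point $p_x$ for each variable $x$. For each fact $x$, add an edge $\langle J\rangle$ between $h$ and $p_x$. For each clause $x\wedge y\to z$, add fresh points $c_0,\dots,c_4$ and five wires:

- from $(h,p_x)$ to $(c_0,c_1)$ and to $(c_1,c_2)$;
- from $(h,p_y)$ to $(c_2,c_3)$ and to $(c_3,c_4)$;
- from $(c_0,c_4)$ to $(h,p_z)$.

By induction on derivations, $h$ and $p_x$ are $J$-linked in $N^*$ for every derivable $x$.

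For the converse, we define a morphism $N\to H$. Send $h$ to 0. Send $p_x$ to 0 if $x$ is derivable, and to 1 otherwise. Send the points of each clause as follows.

| Derivable among $x,y,z$ | Images of $c_0,\dots,c_4$ |
|---|---|
| all | 0, 0, 0, 0, 0 |
| $x,z$ | 0, 0, 0, 1, 0 |
| $y,z$ | 0, 1, 0, 0, 0 |
| $x$ | 0, 0, 0, 1, 2 |
| $y$ | 2, 1, 0, 0, 0 |
| $z$ | 0, 1, 0, 1, 0 |
| none | 0, 1, 0, 1, 2 |

For every wire, one of two things happens. Either both of its pairs go to $(0,0)$, and we send the whole wire to 0. Or both go to pairs of distinct points, and we send it to the corresponding wire of $H$.

Since $H$ is stable and $0,1$ are not $J$-linked, $h$ and $p_g$ are $J$-linked in $N^*$ only if $g$ is derivable. Finally, choose $A\in J^+$. It is determined by Lemma 1, and Lemma 8 completes the reduction. ∎

## 6 The Classification

A *determinant* of $A$ is a minimal set $X\subseteq U\setminus\{A\}$ with $A\in\mathrm{cl}(X)$.

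**Definition 4.** $\Sigma$ is *flat* if, for every determined attribute $A$:

1. $A$ has exactly one determinant, denoted $X_A$;
2. $X_A$ contains no determined attribute;
3. $X_A=\emptyset$ if $A$ is an entity attribute.

**Theorem 3.** *For every set $\Sigma$ of FDs, exactly one of the following holds over typed databases, and it is decidable which.*

1. *$\Sigma$ is flat. For every Boolean CQ, certainty is expressed by a CQ evaluated directly on the database.*
2. *$\Sigma$ is not flat and its relay graph is acyclic. Certainty is in L for every Boolean CQ, and is L-complete under first-order reductions for some ground atom.*
3. *The relay graph has a cycle. Certainty is in P for every Boolean CQ, and is P-complete under logarithmic-space reductions for some ground atom.*

*Proof.* Suppose that $\Sigma$ is flat. For determined $A$, we then have $A\in\mathrm{eq}(Y)$ if and only if $X_A\subseteq Y$. Undetermined cells are singletons, so two rows are $A$-linked in $N_D^*$ exactly when they agree on $X_A$. A ground atom is therefore contained in a fact of $I_D$ if and only if:

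- some row agrees with it on all undetermined attributes;
- for each determined $A$, some row agrees with it on $X_A\cup\{A\}$.

Replacing each query atom by this conjunction gives the rewriting.

A flat $\Sigma$ also has an acyclic relay graph. Suppose that an edge enters $J$, and let $A\in J^+$. By Lemma 1, all attributes of $J^+$ are determined. The description of $\mathrm{eq}$ above gives $X_A\subseteq Z_A=J$. Since $X_A$ is undetermined, $X_A\subseteq J^-$. This contradicts the closedness of $J^-$.

Now suppose that $\Sigma$ is not flat. Then there are a determined attribute $A$ and sets $X_1,X_2$ such that

$$A\in\mathrm{eq}(X_1)\cap\mathrm{eq}(X_2),\qquad A\notin\mathrm{cl}(X_1\cap X_2).$$

If condition 1 fails, take two determinants of $A$. If condition 2 fails, take a determinant containing a determined attribute $B$, and the set $U\setminus\{B\}$. If condition 3 fails, take a non-empty determinant and the set $\{A\}$.

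We reduce from undirected connectivity, which is L-hard under first-order reductions (see Immerman 1999). Add a loop at every vertex. Create a row for each vertex $x$ and each edge $e$ incident with it. Its entries, tagged by their columns, are:

- a fixed constant on $X_1\cap X_2$;
- $x$ on $X_1\setminus X_2$, and $e$ on $X_2\setminus X_1$;
- $(x,e)$ elsewhere.

Rows from one connected component become $A$-linked. Rows from different components agree only on $X_1\cap X_2$. They can therefore be separated by a morphism into two points at distance $\lambda_{X_1\cap X_2}$, so they never become near on $A$. Apply Proposition 1 to the loop rows of the source and the target, with fixed names for their constants. This gives a fixed ground atom that is certain exactly when the two vertices are connected.

The remaining statements follow from Proposition 1, Theorems 1 and 2, and the computability of the relay graph. ∎

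In two cases, the search for relays can be replaced by an explicit condition.

**Keys over values.** Declaring $X$ a *key* means including $X\to A$ for every $A\notin X$.

**Corollary 1.** *Let all attributes hold values, and let $\Sigma$ consist of pairwise incomparable keys $X_1,\dots,X_m$, with intersection $C$. If $m=1$, case 1 of Theorem 3 holds. If $m\ge2$, case 2 holds when every $X_i\setminus C$ is a singleton, and case 3 holds otherwise.*

*Proof.* A single key is flat. Let $m\ge2$. Then $X_1$ is a determinant of each attribute in $X_2\setminus X_1$, and it contains a determined attribute. So $\Sigma$ is not flat.

The undetermined attributes are those in $C$. We have $\mathrm{eq}(Y)=U$ if $Y$ contains a key, and $\mathrm{eq}(Y)=Y\cap C$ otherwise. The channels are therefore the singletons in $C$ and the set $U$, with $U^-=C$. By Lemma 1, the only possible cycle is a loop at $U$.

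Suppose that some $X_i\setminus C$ splits into non-empty parts $Y_1$ and $Y_2$. Take three $C$-linked points $s,t,v$. Let $d(s,v)$ be 1 on $Y_1$, let $d(t,v)$ be 1 on $Y_2$, and let all remaining distances be 2. This is a relay with input $(s,t)$ and output $(s,v)$, and it witnesses a loop.

Suppose instead that each key has the form $C\cup\{A\}$. Add an edge $\langle U\rangle$ at a $U$-port $(s,t)$ of a stable network. Distances on $C$ do not change. If a pair $x,y$ becomes newly near on a key $C\cup\{A\}$, then, up to symmetry, $x$ was $U$-linked to $s$ and $y$ was near $t$ on $A$. But then $y,t$ were near on the whole key, and so they were $U$-linked. Thus the network is already stable after the edge is added, and there is no loop. ∎

**Entities and the classical chase.** The closed subsets of $U$ form a lattice under inclusion. For a join-irreducible element $J$, write $J_*$ for its unique lower cover. A join-irreducible $K$ *depends on* a join-irreducible $J\neq K$ if

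$$K\subseteq J\vee Y\quad\text{and}\quad K\not\subseteq J_*\vee Y\quad\text{for some closed }Y.$$

A finite lattice is *lower bounded* if and only if this relation has no cycle (Freese, Ježek, and Nation 1995, Chapter II).

When all attributes hold entities, the cells of $I_D$ are the classes of symbols identified by the classical FD chase of $D$, viewed as a typed tableau of variables.

**Corollary 2.** *Let all attributes hold entities. The relay graph is acyclic if and only if the lattice of closed sets is lower bounded. Hence, for fixed $\Sigma$, deciding whether the classical chase of a typed tableau identifies two given variables is in L if this lattice is lower bounded, and is P-complete otherwise.*

*Proof.* Here $\mathrm{eq}=\mathrm{cl}$ and $Z_A=\mathrm{cl}(\{A\})$. The stable profiles are the $\langle Y\rangle$ with $Y$ closed. The channels are the join-irreducible elements, and $J^-=J_*$.

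Suppose that $K$ depends on $J$. Enlarge the set $J_*\vee Y$ in the definition to a closed set $Y'$ that is maximal subject to $K\not\subseteq Y'$. Let $J'\subseteq K$ be a minimal channel not contained in $Y'$. Two points at distance $\langle Y'\rangle$ form both a $J$-port and a $J'$-port. By maximality of $Y'$, activating either port makes them $K$-linked. Thus $J=J'$ or $J\to J'$ is an edge. Also, $J'=K$ or, by Lemma 2, $J'\to K$ is an edge. So there is a non-empty path from $J$ to $K$, and a dependency cycle yields a cycle in the relay graph.

Conversely, consider a relay $M$ from $J$ to $K$. Let $\mathcal H$ be the set of channels from which no non-empty chain of dependencies leads to $J$. We show that $K\notin\mathcal H$, so that a cycle in the relay graph yields a dependency cycle.

Suppose that $K\in\mathcal H$. The edge added at the input does not by itself link the output. So some round of the activation creates a link on a channel of $\mathcal H$. Take the first such round. It links a pair $x,y$ on some $K'\in\mathcal H$ with $K'\subseteq\mathrm{cl}(Y)$ and $K'\not\subseteq Y$, where $Y$ is the zero set of $d(x,y)$ before the round.

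Since $Y$ is saturated, $\mathrm{cl}(Y)$ is the join of the channels contained in $Y$. Choose a minimal downward closed family of these channels whose join contains $K'$. If $Q$ is maximal in the family, the join of the other members contains $Q_*$ but not $K'$. So $K'$ depends on $Q$, which implies $Q\in\mathcal H$ and $Q\ne J$. By the choice of the round, $x,y$ were $Q$-linked already in $M$. This holds for all maximal $Q$, so by stability $x,y$ were $K'$-linked in $M$, a contradiction.

The statement about the chase follows from Theorem 1 and the reduction in Theorem 2. ∎

**Example 2.** We can now verify the table in the introduction. Over values, $\Sigma_1$ is P-complete by Example 1, and $\Sigma_2$ is L-complete by Corollary 1.

Over entities, the lattice of $\Sigma_1$ is the pentagon. Its only dependencies are those of $\{\mathit{Zip},\mathit{City}\}$ on $\{\mathit{City}\}$ and on $\{\mathit{Street}\}$. As $\Sigma_1$ is not flat, it is L-complete. For $\Sigma_2$, the sets $\{\mathit{Code}\}$ and $\{\mathit{Name}\}$ depend on each other, with $Y=\{\mathit{Shop}\}$. So $\Sigma_2$ is P-complete.

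## 7 Related Work

The semantics is that of Fagin et al. (2023). They show that their chase terminates when the TBox has only egds, but do not classify its complexity. Merging by union goes back to Swoosh (Benjelloun et al. 2009) and to matching dependencies with matching functions (Bertossi, Kolahi, and Lakshmanan 2013). Bienvenu et al. (2023) combine global and local merges in a different framework.

The closest result is due to Scafoglieri (2026), who uses the same semantics for ontology-based data access. That paper obtains an L upper bound under syntactic conditions that include acyclic propagation of merges. It also proves L-hardness, and shows that two role functionalities can give P-completeness. It covers mappings, similarity predicates, certain tuple-generating dependencies, and entities shared between positions, none of which we treat. Its acyclicity condition is a sufficient one, and the value-egds in its tractable class are keyed by a single entity position. We allow arbitrary FDs, including those in which merged values cause further merges of values, and prove hardness for every set that fails our condition.

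P-completeness of congruence closure and of unification is classical (Kozen 1977; Dwork, Kanellakis, and Mitchell 1984), and Kanellakis and Revesz (1989) study restricted cases. We borrow from this literature the representation of a truth value by a pair of points that may become identified. Theorem 2 derives the required gadgets from an arbitrary cycle of relays. Other dichotomies over sets of FDs, such as that of Livshits, Kimelfeld, and Roy (2020), concern the choice of an optimal repair.

Cosmadakis, Kanellakis, and Spyratos (1986) interpret FDs through lattices of partitions. Grätzer and Wehrung (1999) show that a finite lattice is lower bounded exactly when its tensor product with every lattice with zero is a lattice. The upper bound in Corollary 2 is a computational counterpart of that finiteness property. We are not aware of an earlier proof of P-hardness for every lattice that is not lower bounded.

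## 8 Conclusions and Future Work

We have classified query answering under FDs and the merge semantics, over typed databases. Either a number of rounds that depends only on the schema suffices, or the cascade of merges can simulate Horn reasoning. Which case holds is visible in networks whose size is linear in the number of attributes.

Our test for general FDs is an exhaustive search, and we have not determined the complexity of recognizing the tractable sets. We have also not classified databases in which merged entities are shared between positions, where a merge in one column acts on unrelated rows in another. Finally, it would be interesting to know whether relays also mark the boundary for matching rules with similarity predicates.
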